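# Sketched Ridge Regression from a Second Moment: A Short Proof for Classical Sketch, Hessian Sketch, and Model Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Gittens, and Mahoney bounded the objective values of classical sketch and Hessian sketch for matrix ridge regression, with and without model averaging. We give a short, self-contained proof of these guarantees for all of their sketching methods. The proof imports no subspace embedding theorem and no matrix concentration inequality. It rests on the elementary variance bound for approximate matrix multiplication, used three times: to invert the sketched Hessian, to bound the error of one model, and to show that the mean of that error is of second order. The argument also extends model averaging to CountSketch, and it yields bounds on the statistical bias and variance as a corollary.

**Keywords:** Randomized Linear Algebra, Ridge Regression, Model Averaging, Second Moment Method

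## 1. Introduction

Ridge regression fits a linear model while penalizing the size of its coefficients. Given features $X\in\mathbb R^{n\times d}$, responses $Y\in\mathbb R^{n\times m}$, and $\gamma\ge0$, matrix ridge regression (MRR) minimizes

$$f(W)=\tfrac1n\|XW-Y\|_F^2+\gamma\|W\|_F^2 .$$

A minimizer is $W^\star=(X^TX+n\gamma I)^\dagger X^TY$. When $n\gg d$, one can save time by compressing the data with a random matrix $S\in\mathbb R^{n\times s}$. Draw $g\ge1$ independent copies $S_1,\dots,S_g$ and put

$$W_i^{\rm c}=(X^TS_iS_i^TX+n\gamma I)^\dagger X^TS_iS_i^TY,\qquad W_i^{\rm h}=(X^TS_iS_i^TX+n\gamma I)^\dagger X^TY .$$

These are the **classical sketch** and the **Hessian sketch**. **Model averaging** returns $W^{\rm c}=\frac1g\sum_iW_i^{\rm c}$ or $W^{\rm h}=\frac1g\sum_iW_i^{\rm h}$.

Wang, Gittens, and Mahoney (2018), henceforth WGM, analyzed these solutions from an optimization perspective and a statistical perspective. Their optimization analysis uses two properties of $S$. The matrix multiplication property is a variance computation. The subspace embedding property is much deeper, and for most sketching methods it is imported from random matrix theory. We ask: *can the variance computation do all the work?* We show that it can.

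### 1.1 Main Results and Contributions

The main theorem that we reprove is WGM's guarantee on the objective value. It has four cases, their Theorems 1, 2, 7, and 8, and our Theorem 1 contains all four. Two steps make the proof simpler.

- **A random product replaces the embedding theorems.** We need only that the sketch retains half of the squared length of each vector in the column space of $X$. We deduce this from the variance bound by multiplying randomly chosen contractions (Lemma 3). One argument covers the three sampling methods, Gaussian projection, and the randomized Hadamard transform. It uses no matrix exponential, trace inequality, symmetrization, or net.
- **Cauchy–Schwarz handles model averaging.** WGM obtain their second-order term from two-sided embeddings of accuracy $\sqrt\epsilon$ for every $S_i$, and of accuracy $\sqrt{\epsilon/g}$ for their concatenation. We obtain it by applying the variance bound once more (Theorem 5). Both sketches and all values of $g$ are treated together.

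The shorter proof gives slightly more. The factors $1/\epsilon$ and $\log d$ in the sketch size add instead of multiplying. Model averaging also works for CountSketch, a case that WGM leave unresolved (their Remark 5). Corollary 2 transfers the result to the statistical perspective.

### 1.2 Prior Work

The simplest earlier proof we know for a single classical sketch is that of Avron, Clarkson, and Woodruff (2017, Lemma 11 and Corollary 15 of the arXiv version). They subtract the normal equations and then cite a spectral approximation result for each sketching method. Our identity (8) is the same subtraction, which goes back to work on least squares (Sarlós, 2006; Drineas et al., 2011). We claim no novelty for it. For $g=1$, our saving is that the spectral results are no longer needed. Their sketch sizes depend on the statistical dimension, a refinement that we do not pursue.

One-sided embeddings appear in Drineas et al. (2011) and are developed by Camaño et al. (2025). Townsend and Wang (2026) study their limits for relative error. For Gaussian sketches of unregularized problems, exact error formulas are known (Bartan and Pilanci, 2022; Epperly and Webber, 2026).

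Splitting the error of an average into its mean and its fluctuation is standard (Zhang et al., 2013; Bartan and Pilanci, 2022). Dereziński et al. (2021) and Garg et al. (2024) obtain finer bounds on the mean for special sketches. They use leave-one-out expansions and moment inequalities for quadratic forms. Garg et al. also test the mean against a fixed vector, as we do. Liu and Schäfer (2026) bound the mean for ridge regression through operator norm moments.

The conclusion of Lemma 3 is known with better constants, by the matrix Laplace transform method (Tropp, 2025, Fact A.1). Tropp (2016) gives an elementary route to related bounds through symmetrization and the matrix Khintchine inequality. Our proof combines two older ideas. Expanding a power into random words comes from Broder and Shamir (1987) and Alon and Roichman (1994). Shrinking an error with fresh samples comes from randomized Kaczmarz (Strohmer and Vershynin, 2009) and the golfing scheme (Gross, 2011). We have not seen this combination elsewhere.

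### 1.3 Paper Organization

Section 2 fixes notation and describes the sketching methods. Section 3 states the results. Section 4 reduces the main theorem to two statements, which are proved in full in Appendices A and B. Appendix C proves the statistical corollary.

## 2. Preliminaries

We write $\|\cdot\|_2$ for the Euclidean and spectral norms, $\langle A,B\rangle=\operatorname{tr}(A^TB)$, and $\preceq$ for the semidefinite order.

Assume $X\ne0$. The columns of every solution above lie in the row space of $X$. Restricting to that space replaces $d$ by the rank of $X$, so we may assume that $X$ has full column rank.

Let $U\in\mathbb R^{n\times d}$ be an orthonormal basis of the column space of $X$. The leverage score $l_j$ is the squared norm of row $j$ of $U$, and the row coherence is $\mu=\frac nd\max_jl_j$. Put

$$H=X^TX+n\gamma I,\qquad Z=XH^{-1/2},\qquad \beta=\|Z\|_2^2=\frac{\|X\|_2^2}{\|X\|_2^2+n\gamma}\le1 .$$

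Expanding the quadratic $f$ about its minimizer gives

$$n\big(f(W)-f(W^\star)\big)=\|H^{1/2}(W-W^\star)\|_F^2. \tag{1}$$

Five of the six sketching methods have the form $S=s^{-1/2}[a_1,\dots,a_s]$.

**Random sampling** draws the $a_t$ independently, with $a_t=e_j/\sqrt{p_j}$ with probability $p_j$. Uniform sampling has $p_j=1/n$, and leverage score sampling has $p_j=l_j/d$. Shrinked leverage score sampling uses the mean of these two.

**Gaussian projection** draws the $a_t$ independently from $\mathcal N(0,I_n)$.

The **subsampled randomized Hadamard transform (SRHT)** first draws a diagonal matrix $\Lambda$ of independent uniform signs. It then draws the $a_t$ independently and uniformly from $\Lambda h_1,\dots,\Lambda h_n$, where the $h_j$ are the columns of a $\pm1$ Hadamard matrix.

The sixth method is **CountSketch**. Row $j$ of $S$ has one nonzero entry, a sign $\sigma_j$ in column $\pi(j)$. All signs and positions are uniform and independent.

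## 3. Main Results

### 3.1 Sketched MRR and Model Averaging: Optimization Perspective

The sketch size is governed by the parameter $K$ in Table 1.

**Table 1.** The parameter $K$. If leverage scores are approximated within a factor $\tau$, the two leverage entries are multiplied by $\tau$.

| Sketching | $K$ |
|---|---|
| Uniform | $\mu d$ |
| Leverage | $d$ |
| Shrinked leverage | $2d$ |
| Gaussian projection | $d+2$ |
| SRHT | $2d+4\ln(100ng)$ |

**Theorem 1 (Classical and Hessian Sketch).** *There is an absolute constant $c$ with the following property. Let $\epsilon\in(0,1)$ and $g\ge1$. Suppose that*

$$s\ge cK\big(\tfrac1\epsilon+\log(2dg)\big)\ \text{ for a method in Table 1},\qquad s\ge c\big(\tfrac d\epsilon+gd^2\big)\ \text{ for CountSketch}.$$

*Then each of the following holds with probability at least $0.9$:*

$$f(W^{\rm c})-f(W^\star)\le\beta\Big(\frac\epsilon g+\beta^2\epsilon^2\Big)f(W^\star),$$

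$$f(W^{\rm h})-f(W^\star)\le\beta^2\Big(\frac\epsilon g+\beta^2\epsilon^2\Big)\Big(\frac{\|Y\|_F^2}n-f(W^\star)\Big).$$

Taking $g=1$ and halving $\epsilon$ gives WGM's Theorems 1 and 2, with factors $\beta\epsilon$ and $\beta^2\epsilon$. Our sketch sizes are within theirs, which are $O(\mu d\log d/\epsilon)$ for uniform sampling, $O(d^2/\epsilon)$ for CountSketch, and $\tilde O(d/\epsilon)$ otherwise. General $g$ gives their Theorems 7 and 8.

**Remark 1.** WGM's statements do not display the term $\log g$, but it enters their proof through a union bound (their Theorem 14). It cannot be removed for uniform sampling. Take $d=m=1$ and $\gamma=0$. Let half of the pairs $(x_j,y_j)$ equal $(1,0)$ and half equal $(t,1)$, with $0<t<1$. Then $\mu\le2$ and $f(W^\star)\le\frac12$. Each $W_i^{\rm c}$ is nonnegative and equals $1/t$ with probability $2^{-s}$. If $g\ge2^s$, then $f(W^{\rm c})\ge1/(2g^2t^2)$ with probability at least $1-1/e$. This is unbounded as $t\to0$.

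### 3.2 Sketched MRR and Model Averaging: Statistical Perspective

Let $Y=XW_0+\Xi$, where $\mathbb E\,\Xi=0$ and $\mathbb E\,\Xi\Xi^T=\xi^2I_n$. For fixed sketches, each solution has fitted values $XW=PY$ for a matrix $P$ that does not depend on $Y$. The risk $\frac1n\mathbb E_\Xi\|XW-XW_0\|_F^2$ equals $\mathsf{bias}^2(W)+\mathsf{var}(W)$, where

$$\mathsf{bias}(W)=n^{-1/2}\|(P-I)XW_0\|_F,\qquad \mathsf{var}(W)=\tfrac{\xi^2}n\|P\|_F^2 .$$

**Corollary 2 (Bias and Variance).** *Choose $s$ as in Theorem 1 with $(\epsilon/9)^2$ in place of $\epsilon$, and let $\bar S=g^{-1/2}[S_1,\dots,S_g]$. With probability at least $0.9$,*

$$|\mathsf{bias}(W^{\rm c})-\mathsf{bias}(W^\star)|\le\epsilon\,\mathsf{bias}(W^\star),$$

$$|\mathsf{bias}(W^{\rm h})-\mathsf{bias}(W^\star)|\le\Big(\frac\epsilon{\sqrt g}+\epsilon^2\Big)\frac{\|X\|_2^2}{n\gamma}\,\mathsf{bias}(W^\star)\qquad(\gamma>0),$$

$$|\mathsf{var}(W^{\rm h})-\mathsf{var}(W^\star)|\le\epsilon\,\mathsf{var}(W^\star),$$

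$$(1-\epsilon)\,\lambda_{\min}(\bar S^T\bar S)\,\mathsf{var}(W^\star)\le\mathsf{var}(W^{\rm c})\le(1+\epsilon)\,\|\bar S\|_2^2\,\mathsf{var}(W^\star).$$

The first three lines give the corresponding upper bounds in WGM's Theorems 5, 6, 10, and 11. Their factor $n/s$ in the classical variance comes from separate estimates of the singular values of the sketch. Such estimates can be inserted in the last line, and we do not reprove them. For example, $S^TS=\frac nsI$ for uniform sampling or SRHT when no index repeats.

We omit the lower bound on the Hessian bias in their Theorem 6, because it needs a further hypothesis. If $X$ is a column of ones, uniform sampling gives $W^{\rm h}=W^\star$ for every $\gamma$.

## 4. Outline of Proof

Theorem 1 follows from a statement about sketches (Theorem 4) and a statement about regression (Theorem 5). Throughout, $\delta=0.01$.

### 4.1 Properties of Matrix Sketching

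**Assumption 1 (Second Moment Property).** The matrix $N=U^T(SS^T-I)$ satisfies $\mathbb EN=0$ and

$$\mathbb E\|NB\|_F^2\le\kappa\|B\|_F^2\quad\text{for every fixed matrix }B\text{ with }n\text{ rows}.$$

It suffices to check this for vectors and sum over the columns of $B$. We call $S$ **good** if $U^TSS^TU\succeq\frac12I$. For sketches with independent columns, one hypothesis gives both properties.

**Lemma 3 (Independent Columns).** *Let $S=s^{-1/2}[a_1,\dots,a_s]$, where the $a_t$ are independent copies of a vector $a$ with*

$$\mathbb E\,U^Taa^T=U^T,\qquad \mathbb E\big[\|U^Ta\|_2^2\,(a^Tb)^2\big]\le K\|b\|_2^2\quad\text{for all }b\in\mathbb R^n. \tag{2}$$

*Then Assumption 1 holds with $\kappa=K/s$. If $k$ is a positive integer and $s\ge512\lceil K\rceil k$, then $S$ is good with probability at least $1-d\,2^{-k}$.*

**Theorem 4 (The Six Methods).** *Choose $s$ as in Theorem 1. Then each $S_i$ satisfies Assumption 1 with $\kappa=\delta\epsilon/4$, and all $g$ sketches are good with probability at least $1-\delta$. For SRHT, this holds conditionally on the sign matrices, outside a set of signs of probability at most $\delta$.*

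Both results are proved in Appendix A.

### 4.2 Sketched MRR and Model Averaging

The two sketches differ only in the matrix $B$ below. The next theorem is proved in Appendix B.

**Theorem 5 (Mean Error).** *Let $S_1,\dots,S_g$ be independent and satisfy Assumption 1. They need not be identically distributed. Let $\mathcal G$ be the event that all of them are good. Let $(W,B)$ be $(W^{\rm c},\,Y-XW^\star)$ or $(W^{\rm h},\,-XW^\star)$. Then*

$$\mathbb E\Big[\mathbf 1_{\mathcal G}\,\|H^{1/2}(W-W^\star)\|_F^2\Big]\le4\beta\Big(\frac\kappa g+\beta^2\kappa^2\Big)\|B\|_F^2 .$$

**Proof of Theorem 1.** Combine Theorems 4 and 5 with Markov's inequality, conditioning on the signs in the case of SRHT. With probability at least $1-3\delta$,

$$\|H^{1/2}(W-W^\star)\|_F^2\le\beta\Big(\frac\epsilon g+\beta^2\epsilon^2\Big)\|B\|_F^2. \tag{3}$$

By (1), the left side is $n(f(W)-f(W^\star))$. For classical sketch, $\|B\|_F^2\le nf(W^\star)$ by the definition of $f$. For Hessian sketch, (1) at $W=0$ gives

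$$\|B\|_F^2=\|ZH^{1/2}W^\star\|_F^2\le\beta\|H^{1/2}W^\star\|_F^2=\beta\big(\|Y\|_F^2-nf(W^\star)\big).\qquad\blacksquare$$

## 5. Conclusions

The optimization guarantees for sketched MRR follow from a variance bound together with the inequalities of Jensen, Markov, and Cauchy–Schwarz. SRHT needs one additional scalar tail estimate. At no point is a two-sided embedding of accuracy depending on $\epsilon$ required, even for model averaging.

We have not optimized constants. Our sketch size for CountSketch grows linearly in $g$, and we do not know the best dependence.

## Appendix A. Properties of Matrix Sketching: Proofs

### A.1 Proof of Lemma 3

The vector $Nb$ is the average of the $s$ independent centered vectors $U^Ta_ta_t^Tb-U^Tb$. By (2), each has mean squared norm at most $K\|b\|_2^2$. This proves Assumption 1 with $\kappa=K/s$.

For the second claim, round $K$ up to an integer. Split the columns into blocks $J_1,J_2,\dots$ with sizes between $16K$ and $32K$. Put

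$$w_j=\frac{|J_j|}s\le\frac1{16k},\qquad M_j=\frac1{|J_j|}\sum_{t\in J_j}U^Ta_ta_t^TU,\qquad M=\sum_jw_jM_j=U^TSS^TU .$$

Let $Q_j$ be $I-M_j$ with its negative eigenvalues replaced by zero. Since $M_j\succeq0$, we have $0\preceq Q_j\preceq I$. Also $Q_j\succeq I-M_j$, so

$$Q:=\sum_jw_jQ_j\succeq I-M .$$

Finally, $Q_j^2\preceq(I-M_j)^2$, as one sees in their common eigenbasis. For any fixed $C$, the first claim applied to block $j$ with $B=UC$ therefore gives

$$\mathbb E\|Q_jC\|_F^2\le\mathbb E\|(I-M_j)C\|_F^2\le\tfrac1{16}\|C\|_F^2. \tag{4}$$

Draw indices $j_1,\dots,j_k$ with probabilities $w_j$, independently of each other and of $S$. Set $\Pi_0=I_d$ and $\Pi_t=Q_{j_t}\Pi_{t-1}$. Then $\mathbb E[\Pi_k\mid S]=Q^k$.

Condition on $j_1,\dots,j_{t-1}$ and on the blocks with these indices. This fixes $\Pi_{t-1}$, and there are two cases.

- The index $j_t$ has appeared before. This has probability at most $k\max_jw_j\le\frac1{16}$, and multiplication by $Q_{j_t}$ does not increase the norm.
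- The index $j_t$ is new. Its block is independent of everything we have conditioned on, so (4) applies with $C=\Pi_{t-1}$.

Hence $\mathbb E\|\Pi_t\|_F^2\le(\frac1{16}+\frac1{16})\,\mathbb E\|\Pi_{t-1}\|_F^2$. Since $\lambda_{\max}(I-M)\le\|Q\|_2$, Jensen's inequality gives

$$\mathbb E\max\{0,\lambda_{\max}(I-M)\}^{2k}\le\mathbb E\|Q^k\|_F^2\le\mathbb E\|\Pi_k\|_F^2\le d\,8^{-k}. \tag{5}$$

If $S$ is not good, then $\lambda_{\max}(I-M)>\frac12$. By Markov's inequality, this has probability at most $4^k\cdot d\,8^{-k}=d\,2^{-k}$. $\blacksquare$

### A.2 Proof of Theorem 4

For the methods in Table 1, it suffices to verify (2). Lemma 3 with $k=\lceil\log_2(dg/\delta)\rceil$ and a union bound then give the claim when $c$ is large enough. The first condition in (2) is immediate from the definitions. The computations for the second are standard (Drineas et al., 2006; Tropp, 2011; Nelson and Nguyễn, 2013), and we include them.

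**Random sampling.** The expectation in (2) equals $\sum_{j:p_j>0}(l_j/p_j)\,b_j^2$, and $l_j/p_j\le K$ in each case.

**Gaussian projection.** For a unit vector $u$, we have $\mathbb E(u^Ta)^2(b^Ta)^2=\|b\|_2^2+2(u^Tb)^2$. Summing over the columns of $U$ gives at most $(d+2)\|b\|_2^2$.

**SRHT.** Given $\Lambda$, we have $\mathbb E\,aa^T=I$. So (2) holds whenever $\max_j\|U^T\Lambda h_j\|_2^2\le K$. Each $\sigma=\Lambda h_j$ is a uniform sign vector. As in Hsu et al. (2012), introduce an independent $z\sim\mathcal N(0,I_d)$. Using $\cosh x\le e^{x^2/2}$,

$$\mathbb E\,e^{\|U^T\sigma\|_2^2/4}=\mathbb E\,e^{\sigma^TUz/\sqrt2}\le\mathbb E\,e^{\|z\|_2^2/4}=2^{d/2}\le e^{d/2}.$$

Thus $\|U^T\sigma\|_2^2>2d+4\ln(ng/\delta)$ with probability at most $\delta/(ng)$. Take a union bound over the $n$ columns and the $g$ sign matrices.

**CountSketch.** Here Lemma 3 is not needed. For vectors $u$ and $b$,

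$$u^T(SS^T-I)b=\sum_{p<q}\sigma_p\sigma_q\,\mathbf 1[\pi(p)=\pi(q)]\,(u_pb_q+u_qb_p).$$

The terms are centered and uncorrelated, so the variance is

$$\frac1s\sum_{p<q}(u_pb_q+u_qb_p)^2\le\frac2s\|u\|_2^2\|b\|_2^2 .$$

Summing over the columns $u$ of $U$ gives Assumption 1 with $\kappa=2d/s$. If $S$ is not good, then $\|NU\|_F^2>\frac14$, which has probability at most $8d^2/s$. For $c$ large enough, $2d/s\le\delta\epsilon/4$ and $8d^2/s\le\delta/g$. $\blacksquare$

**Remark 2.** Two variants follow from classical results. Neither is used above.

(a) Uniform sampling and SRHT may draw each sketch without replacement. A continuous convex function of a sum of matrices drawn uniformly from a finite list has no larger expectation without replacement than with it (Hoeffding, 1963; Gross and Nesme, 2010). Apply this to $\|NB\|_F^2$ and to the function on the left of (5).

(b) For Gaussian projection, $s=O(d/\epsilon+\log g)$ suffices. An $s\times d$ standard Gaussian matrix has least singular value at least $\sqrt s-\sqrt d-t$ with probability at least $1-2e^{-t^2/2}$ (Vershynin, 2012, Corollary 5.35). Use this in place of the second claim of Lemma 3.

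## Appendix B. The Optimization Perspective: Proof of Theorem 5

Consider one sketch $S=S_i$ and its solution $W_i$. Put

$$E=SS^T-I,\qquad G=Z^TEB,\qquad\Delta=Z^TEZ .$$

Since $Z=UU^TZ$, we have $Z^TE=(Z^TU)N$, and $\|Z^TU\|_2^2\le\beta$. Assumption 1 therefore gives $\mathbb EG=0$ and

$$\mathbb E\|G\|_F^2\le\beta\kappa\|B\|_F^2, \tag{6}$$

$$\mathbb E\|\Delta C\|_F^2\le\beta\kappa\|ZC\|_F^2\le\beta^2\kappa\|C\|_F^2\quad\text{for every fixed }C. \tag{7}$$

**One model.** Suppose that $S$ is good. Then $\Delta\succeq-\frac12Z^TZ\succeq-\frac12I$. So the sketched Hessian $H+X^TEX=H^{1/2}(I+\Delta)H^{1/2}$ is invertible. It maps $W_i^{\rm c}$, $W_i^{\rm h}$, and $W^\star$ respectively to

$$X^TY+X^TEY,\qquad X^TY,\qquad X^TY+X^TEXW^\star .$$

For either sketch, it therefore maps $W_i-W^\star$ to $X^TEB$. Equivalently, $D=H^{1/2}(W_i-W^\star)$ satisfies

$$(I+\Delta)D=G,\qquad\text{and hence}\qquad\|D\|_F\le2\|G\|_F. \tag{8}$$

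If $S$ is not good, set $D=0$. In both cases, let $F=G-\Delta D$. Then $F=D$ when $S$ is good, and $F=G$ otherwise. By (6) and (8), both $\mathbb E\|D\|_F^2$ and $\mathbb E\|F\|_F^2$ are at most

$$v:=4\beta\kappa\|B\|_F^2 .$$

**The mean.** The matrix $C=\mathbb EF=-\mathbb E[\Delta D]$ is deterministic, so (7) applies to it. By the symmetry of $\Delta$ and Cauchy–Schwarz,

$$\|C\|_F^2=-\mathbb E\langle\Delta C,D\rangle\le\big(\beta^2\kappa\|C\|_F^2\big)^{1/2}\,v^{1/2}.$$

Thus $\|\mathbb EF\|_F^2\le\beta^2\kappa v$.

**The average.** The $g$ sketches give independent matrices $F_1,\dots,F_g$. On $\mathcal G$, their average $\bar F$ equals $H^{1/2}(W-W^\star)$. By independence,

$$\mathbb E\|\bar F\|_F^2=\|\mathbb E\bar F\|_F^2+\frac1{g^2}\sum_{i=1}^g\mathbb E\|F_i-\mathbb EF_i\|_F^2\le\Big(\beta^2\kappa+\frac1g\Big)v .\qquad\blacksquare$$

## Appendix C. The Statistical Perspective: Proof of Corollary 2

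Put $\eta=\epsilon/9$ and $\zeta=\eta/\sqrt g+\eta^2\le2\eta$. Since $X^TX\preceq H$, inequality (3) with $\eta^2$ in place of $\epsilon$ gives

$$\|XW-XW^\star\|_F\le\zeta\|B\|_F \tag{9}$$

for any fixed response matrix. The two exceptional events in Theorem 4 do not depend on the responses. We use (9) three times and Markov's inequality once more, so the total failure probability is at most $6\delta$.

**Both biases.** Apply (9) with the responses $XW_0$. The residual $R=XW_0-XW^\star$ of this noiseless problem has norm $\sqrt n$ times the bias of the optimal solution. For classical sketch, $B=R$. For Hessian sketch, the normal equation $n\gamma W^\star=X^TR$ gives $\|B\|_F\le\frac{\|X\|_2^2}{n\gamma}\|R\|_F$. Both bias bounds follow from the triangle inequality.

**Hessian variance.** Apply (9) with the responses $I_n$. The fitted values are now the matrices $P^{\rm h}$ and $P^\star$ themselves, and $B=-P^\star$. Thus $\|P^{\rm h}-P^\star\|_F\le2\eta\|P^\star\|_F$. The claim follows because $(1\pm3\eta)^2\in[1-\epsilon,1+\epsilon]$.

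**Classical variance.** Keep the Hessian sketch with responses $I_n$, and use the notation of Appendix B. The $i$-th model has the symmetric matrix of fitted values $P_i=P^\star+ZD_i$. Since $P^{\rm c}=\frac1g\sum_iP_iS_iS_i^T$, we have $(P^{\rm c})^T=\bar SA$, where $A$ stacks the blocks $g^{-1/2}S_i^T(P^\star+ZD_i)$. Hence

$$\lambda_{\min}(\bar S^T\bar S)\|A\|_F^2\le\|P^{\rm c}\|_F^2\le\|\bar S\|_2^2\|A\|_F^2 .$$

It remains to show that $\|A\|_F$ is within $3\eta\|P^\star\|_F$ of $\|P^\star\|_F$.

By Markov's inequality, $\frac1g\sum_i\|N_iP^\star\|_F^2\le\eta^2\|P^\star\|_F^2$ except with probability $\delta$. On this event,

$$\Big|\|\bar S^TP^\star\|_F^2-\|P^\star\|_F^2\Big|=\Big|\frac1g\sum_i\langle U^TP^\star,N_iP^\star\rangle\Big|\le\eta\|P^\star\|_F^2 .$$

Also $Z^TS_iS_i^TZ\preceq I+\Delta_i$, so (8) gives

$$\|S_i^TZD_i\|_F^2\le\langle D_i,G_i\rangle\le2\|G_i\|_F^2\le2\|N_iP^\star\|_F^2 .$$

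By the triangle inequality, $\|A\|_F$ is within $(1+\sqrt2)\eta\|P^\star\|_F$ of $\|P^\star\|_F$. $\blacksquare$

## References

- N. Alon and Y. Roichman. Random Cayley graphs and expanders. *Random Structures & Algorithms*, 1994.
- H. Avron, K. L. Clarkson, and D. P. Woodruff. Sharper bounds for regularized data fitting. *APPROX/RANDOM*, 2017. arXiv:1611.03225.
- B. Bartan and M. Pilanci. Distributed sketching for randomized optimization: Exact characterization, concentration and lower bounds. arXiv:2203.09755, 2022.
- A. Broder and E. Shamir. On the second eigenvalue of random regular graphs. *FOCS*, 1987.
- C. Camaño, E. N. Epperly, R. A. Meyer, and J. A. Tropp. Faster linear algebra algorithms with structured random matrices. arXiv:2508.21189, 2025.
- M. Dereziński, Z. Liao, E. Dobriban, and M. W. Mahoney. Sparse sketches with small inversion bias. *COLT*, 2021. arXiv:2011.10695.
- P. Drineas, R. Kannan, and M. W. Mahoney. Fast Monte Carlo algorithms for matrices I: Approximating matrix multiplication. *SIAM Journal on Computing*, 2006.
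- P. Drineas, M. W. Mahoney, S. Muthukrishnan, and T. Sarlós. Faster least squares approximation. *Numerische Mathematik*, 2011.
- E. N. Epperly and R. J. Webber. Sharp analysis of sketched least squares and randomized low-rank approximation. arXiv:2605.19096, 2026.
- S. Garg, K. Tan, and M. Dereziński. Distributed least squares in small space via sketching and bias reduction. arXiv:2405.05343, 2024.
- D. Gross. Recovering low-rank matrices from few coefficients in any basis. *IEEE Transactions on Information Theory*, 2011.
- D. Gross and V. Nesme. Note on sampling without replacing from a finite collection of matrices. arXiv:1001.2738, 2010.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 1963.
- D. Hsu, S. M. Kakade, and T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. *Electronic Communications in Probability*, 2012.
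- Y. Liu and F. Schäfer. Debiasing sketched ridge regression: A functional estimation perspective. arXiv:2611.41765, 2026.
- J. Nelson and H. L. Nguyễn. OSNAP: Faster numerical linear algebra algorithms via sparser subspace embeddings. *FOCS*, 2013.
- T. Sarlós. Improved approximation algorithms for large matrices via random projections. *FOCS*, 2006.
- T. Strohmer and R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. *Journal of Fourier Analysis and Applications*, 2009.
- A. Townsend and C. Wang. Oblivious subspace injection is not enough for relative error. arXiv:2604.10215, 2026.
- J. A. Tropp. Improved analysis of the subsampled randomized Hadamard transform. *Advances in Adaptive Data Analysis*, 2011.
- J. A. Tropp. The expected norm of a sum of independent random matrices: An elementary approach. In *High Dimensional Probability VII*, 2016.
- J. A. Tropp. Comparison theorems for the minimum eigenvalue of a random positive-semidefinite matrix. arXiv:2501.16578, 2025.
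- R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*, 2012.
- S. Wang, A. Gittens, and M. W. Mahoney. Sketched ridge regression: Optimization perspective, statistical perspective, and model averaging. *Journal of Machine Learning Research*, 2018. arXiv:1702.04837.
- Y. Zhang, J. C. Duchi, and M. J. Wainwright. Communication-efficient algorithms for statistical optimization. *Journal of Machine Learning Research*, 2013.
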